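# A NOTE ON THE OPTIMAL AVERAGE-SMOOTHNESS BOUND FOR LANGEVIN MONTE CARLO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For an $m$-strongly convex potential on $\mathbb R^p$ with $M$-Lipschitz gradient, a recent note bounds the Wasserstein-2 bias of Langevin Monte Carlo with step size $h\le 1/(m+M)$ by $3.6h\sqrt{M_{\sf av}Mp/m}$. Here $pM_{\sf av}$ is the mean trace of the Hessian under the target. We prove that, up to a universal constant, this bound can be multiplied by $\min\{1,(pM_{\sf av}/M)^{1/4}+hM\}$. For every $p\ge2$, $M_{\sf av}\le M$ and $h\le1/M$, and for all sufficiently small $m$, we construct targets whose bias is at least of this improved order.

## 1 INTRODUCTION

Langevin Monte Carlo (LMC) approximates a density $\pi\propto e^{-f}$ on $\mathbb R^p$ by the law of the chain
$$\vartheta_{k+1}=\vartheta_k-h\nabla f(\vartheta_k)+\sqrt{2h}\,\xi_{k+1},$$
driven by independent standard Gaussian vectors. If $mI\preccurlyeq\nabla^2f\preccurlyeq MI$ and $h\le1/M$, each step contracts $\mathsf W_2$ by the factor $1-mh$. The chain then has a unique invariant law $\pi_h$, and its long-run error is the bias $\mathsf W_2(\pi_h,\pi)$.

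Write $\varkappa=M/m$. Durmus et al. (2019) bounded the bias by a multiple of $\sqrt{\varkappa hp}$. Dalalyan & Karagulyan (2026) replaced $M$ in this bound by the mean of the coordinatewise smoothness constants, and Pedrotti & Whalley (2026) reached the order $h\sqrt{\varkappa Mp}$. Anonymous (2026, Theorem 1) then showed that, for $h\le1/(m+M)$,
$$\mathsf W_2(\pi_h,\pi)\le3.6\,h\sqrt{\varkappa_{\sf av}Mp},\qquad pM_{\sf av}=\int\Delta f\,d\pi,\qquad\varkappa_{\sf av}=M_{\sf av}/m.\tag{1}$$
For Gaussian targets the bias has order $h\sqrt{M_{\sf av}p}$, and that note asks whether the remaining factor $\sqrt\varkappa$ is necessary.

Unlike its predecessors, (1) averages the curvature over the state. The quantity $pM_{\sf av}$ is the Fisher information $\int|\nabla f|^2d\pi$, and it can be far smaller than $M$. For example, a stiff one-sided penalty $(x^2+Mx_+^2)/2$ has Fisher information of order $\sqrt M$. We find the best bound on $\sqrt m\,\mathsf W_2(\pi_h,\pi)$ in terms of $(h,M,M_{\sf av},p)$, for $p\ge2$ and up to universal constants. It improves on (1) exactly when $pM_{\sf av}/M$ and $hM$ are both small.

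Table 1: Orders of upper bounds on the bias.

| Reference | General bound | $m=1$, $pM_{\sf av}$ bounded, $M$ large |
|---|---|---|
| Durmus et al. (2019) | $(\varkappa hp)^{1/2}$ | $(hM)^{1/2}$ |
| Pedrotti & Whalley (2026) | $h(\varkappa Mp)^{1/2}$ | $hM$ |
| Anonymous (2026) | $h(\varkappa_{\sf av}Mp)^{1/2}$ | $hM^{1/2}$ |
| This work | $h(\varkappa_{\sf av}Mp)^{1/2}\min\{1,(pM_{\sf av}/M)^{1/4}+hM\}$ | $hM^{1/4}+h^2M^{3/2}$ |

The closest work on stiff potentials is by Xin & Zhang (2026a;b). For Moreau–Yosida regularizations of Lipschitz penalties they obtain a logarithmic dependence on $M$, using that structure. Like them, we use a Poisson equation, Bochner's formula, spectral multipliers and Peyre's inequality. The use of a discrete Poisson equation here follows Pedrotti & Whalley (2026), and expansions of $\pi_h$ for smooth potentials go back to Talay & Tubaro (1990). Chen et al. (2026) couple fast coordinates to a weakly confined one in a lower bound for Heun's scheme; our examples share that feature.

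**Notation.** The symbol $|\cdot|$ is the Euclidean or Frobenius norm. We write $\|\cdot\|_q$ for the $L^q(\pi)$ norm of a function or the $L^q$ norm of a random variable, and $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\pi)$. We set $G=|\nabla f|$, $H=\nabla^2f$, $\mathfrak L=\Delta-\nabla f\cdot\nabla$ and $P_t=e^{t\mathfrak L}$. The stationary Langevin diffusion is $dL_t=-\nabla f(L_t)dt+\sqrt2\,dW_t$, and $\mathbf E_x$ denotes expectation given $L_0=x$. The positive constants $c,C$ are universal and may change between occurrences.

## 2 MAIN RESULTS AND DISCUSSION

For $0<m\le M_{\sf av}\le M$, let $\mathcal F_p(m,M,M_{\sf av})$ be the set of $f\in C^2(\mathbb R^p)$ with $mI\preccurlyeq H\preccurlyeq MI$ and $\int\Delta f\,d\pi\le pM_{\sf av}$. Put
$$\varepsilon=pM_{\sf av}/M,\qquad\mathsf B=h\sqrt{\varkappa_{\sf av}Mp}\;\min\{1,\ \varepsilon^{1/4}+hM\}.$$

**Theorem 1.** *If $f\in\mathcal F_p(m,M,M_{\sf av})$ and $0<h\le1/(m+M)$, then $\mathsf W_2(\pi_h,\pi)\le C\mathsf B$. Consequently, the law $\nu_k$ of $\vartheta_k$ satisfies*
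$$\mathsf W_2(\nu_k,\pi)\le(1-mh)^k\,\mathsf W_2(\nu_0,\pi)+2C\mathsf B.$$

**Theorem 2.** *Let $p\ge2$, $0<M_{\sf av}\le M$ and $0<h\le1/M$. There is $m_0>0$, depending on these parameters, such that for every $m\le m_0$ some smooth $f\in\mathcal F_p(m,M,M_{\sf av})$ satisfies*
$$\mathsf W_2(\pi_h,\pi)\ge c\mathsf B.$$
*If $hM\le\varepsilon^{1/4}$, one can take $m_0=cM_{\sf av}$.*

Thus, for $p\ge2$ and small $m$, the worst-case value of $\sqrt m\,\mathsf W_2(\pi_h,\pi)$ has order
$$\begin{cases}hM^{1/2}(pM_{\sf av})^{1/2}&\text{if }\varepsilon\ge1,\\ hM^{1/4}(pM_{\sf av})^{3/4}&\text{if }(hM)^4\le\varepsilon\le1,\\ h^2M^{3/2}(pM_{\sf av})^{1/2}&\text{if }\varepsilon\le(hM)^4.\end{cases}$$
The first line shows that the factor $\sqrt\varkappa$ in (1) cannot be removed. The second lowers the power of $M$ from $1/2$ to $1/4$. The third says that the worst-case bias is quadratic in $h$ for the larger admissible steps. At $h\asymp1/M$ it is again of order (1), which exceeds the linear extrapolation from small steps by the unbounded factor $\varepsilon^{-1/4}$.

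**What is left open?** When $hM>\varepsilon^{1/4}$, our threshold $m_0$ comes from a compactness argument and is not explicit. A better bound for moderate $\varkappa$ is therefore not excluded in that regime. We also give no lower bound for $p=1$.

## 3 KEY LEMMA

The exponent $1/4$ comes from a dimension-free trace inequality. The measure $G\,d\pi$ is the analogue of the surface measure of a convex body, and $\|G\|_1$ is the analogue of its perimeter.

**Lemma 1.** *Let $f\in C^2$ be $m$-strongly convex with Lipschitz gradient. For every $g\in H^1(\pi)$,*
$$\int g^2G\,d\pi\le\|G\|_1\Big(3\|g\|_2^2+\frac{12}m\|\nabla g\|_2^2\Big).$$

The proof adapts the transport proof of the HWI inequality (Otto & Villani, 2000; Cordero-Erausquin, 2002), with an eroded copy of $\pi$ as the destination. Maggi & Villani (2005) used transport for trace inequalities on domains.

## 4 PROOF OF THE KEY LEMMA

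*Proof.* Normalize $f$ so that $\pi=e^{-f}$. Let $r=1/(2\|G\|_1)$, $f_r(x)=\max_{|v|\le r}f(x+v)$ and $Z=\int e^{-f_r}$. The superlevel sets of $e^{-f_r}$ are the inner parallel bodies, at distance $r$, of those of $e^{-f}$. Such an erosion removes from a convex body at most $r$ times its surface area. The coarea formula therefore gives $Z\ge1-r\|G\|_1=1/2$. In particular, $\mu=e^{-f_r}/Z\le2\pi$.

By approximation, we may take $g$ smooth, positive and constant outside a compact set, with $\|g\|_2=1$. Let $\nu=g^2\pi$, let $\mathcal I=4\|\nabla g\|_2^2$ be its Fisher information relative to $\pi$, and let $\mathsf T$ be the Brenier map from $\nu$ to $\mu$. Displacement convexity of the entropy (Ambrosio et al., 2008, Chapter 10) gives
$$\int\mu\log\mu\ge\int\nu\log\nu+\int(\mathsf Tx-x)\cdot\nabla\log\nu\,d\nu.$$
Convexity of $f$ gives
$$f_r(\mathsf Tx)\ge f(x)+\nabla f(x)\cdot(\mathsf Tx-x)+rG(x).$$
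Integrate this against $\nu$ and add the two inequalities:
$$\log2\ge-\log Z\ge\mathrm{KL}(\nu|\pi)-\sqrt{\mathcal I}\,\mathsf W_2(\nu,\mu)+r\int G\,d\nu.$$
The Talagrand and log-Sobolev inequalities yield $\mathsf W_2(\nu,\pi)\le\sqrt{\mathcal I}/m$ and $\mathsf W_2(\mu,\pi)\le\sqrt{2\log2/m}$. Hence $r\int G\,d\nu\le2\log2+3\mathcal I/(2m)$, which proves the claim. □

**Corollary 1.** *Under the same assumptions, $|\mathrm{Cov}_\pi(g,G^2)|\le4\big(\|G\|_1\|G\|_3^3/m\big)^{1/2}\|\nabla g\|_2$.*

*Proof.* Center $g$ and write $(\int gG^2d\pi)^2\le\|G\|_3^3\int g^2G\,d\pi$. Then apply Lemma 1 and the Poincaré inequality. □

## 5 PROOF OF THEOREM 1

Replacing $(f,h)$ by $(f(\theta\,\cdot),h/\theta^2)$ multiplies $m,M,M_{\sf av}$ by $\theta^2$ and preserves $\sqrt m\,\mathsf W_2(\pi_h,\pi)$. We therefore take $M=1$. In view of (1), only the case $\varepsilon<1$, $h\le h_0$ needs a proof, where $h_0$ is a small universal constant.

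We may also assume that $f$ is smooth, with bounded derivatives of every order at least two. Indeed, symmetric mollification preserves the Hessian bounds and approximates $f$ and $\nabla f$ uniformly. The Fisher information then converges, and so do $\pi$ and $\pi_h$ in $\mathsf W_2$, by synchronous coupling. No constant below depends on the higher derivatives.

**Proposition 1.** *Under these assumptions there is a probability measure $\tilde\pi$, with density in $L^2(\pi)$, such that $\mathsf W_2(\tilde\pi,\pi_h)\le Ch^2\sqrt{\varepsilon/m}$ and, for all $g\in H^1(\pi)$,*
$$\Big|\tilde\pi(g)-\pi(g)+\frac h4\mathrm{Cov}_\pi(g,G^2)\Big|\le\big(h\sqrt\varepsilon+Ch^2\sqrt{\varepsilon/m}\big)\|\nabla g\|_2.\tag{2}$$

To deduce the theorem, use Peyre's inequality (2018, Theorem 1):
$$\mathsf W_2(\tilde\pi,\pi)\le2\sup\{\tilde\pi(g)-\pi(g):\|\nabla g\|_2\le1\}.$$
We have $m\le\varepsilon$ and $\|G\|_1\le\sqrt\varepsilon$, and Step 1 below gives $\|G\|_3^3\le C\varepsilon$. Corollary 1 and Proposition 1 then yield
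$$\sqrt m\,\mathsf W_2(\pi_h,\pi)\le C(h\varepsilon^{3/4}+h^2\varepsilon^{1/2}).$$
The bound for $\nu_k$ follows from contraction and the triangle inequality.

It remains to prove Proposition 1. We use the following standard facts for convex potentials (Bakry et al., 2014):
$$|\nabla P_t\phi|\le P_t|\nabla\phi|,\qquad|\nabla P_t\phi|^2\le\frac{P_t\phi^2}{2t},\qquad P_t\nabla\phi-\nabla P_t\phi=\int_0^tP_s(H\nabla P_{t-s}\phi)\,ds.\tag{3}$$

### Step 1: moments

Write $\Xi=\mathcal O(a)$ if $\mathbf E|\Xi|^q\le C_q\,\varepsilon\,a^q$ for every $q\ge2$, with $C_q$ depending only on $q$. Note the factor $\varepsilon$. Functions are evaluated at $L_0$.

This property is preserved by sums, averages, conditional expectations and conditional root mean squares. Hölder's inequality gives $\mathcal O(a)\mathcal O(b)=\mathcal O(ab)$. By the Burkholder–Davis–Gundy (BDG) inequality, whose constants are dimension-free, the Itô integral over $[0,h]$ of an $\mathcal O(a)$ process is $\mathcal O(a\sqrt h)$.

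We claim that $G$, $\Delta f$, $H$ and $\mathfrak Lf$ are $\mathcal O(1)$. For $k\ge2$, the Brascamp–Lieb inequality gives $\mathrm{Var}(G^k)\le k^2\mathbf EG^{2k-2}$. Also $(\mathbf EG^k)^2\le\mathbf EG^2\,\mathbf EG^{2k-2}$. Hence $\mathbf EG^{2k}\le(1+k^2)\mathbf EG^{2k-2}$, and $G=\mathcal O(1)$.

Next, a change of variables gives $\int\det(I+H)\,\pi(x+\nabla f(x))\,dx=1$. This implies $\mathbf Ee^\Xi\le1$ for $\Xi=(\Delta f-3G^2)/2$. Since $\mathbf E\Xi\ge-\varepsilon$, we get $\mathbf E(e^\Xi-1-\Xi)\le\varepsilon$, so $\Xi_+=\mathcal O(1)$. The claim follows from $|H|^2\le\Delta f\le2\Xi_++3G^2$.

For $t\le h$, let $e_t=\nabla f(L_t)-\nabla f(L_0)$. Let $\widehat W$ drive the reversed diffusion $(L_{t-s})_{s\le t}$. Subtracting the forward and backward Itô formulas gives the decomposition of Lyons & Zheng (1988):
$$e_t=N_t+\widehat N_t,\qquad N_t=\tfrac1{\sqrt2}\int_0^tH(L_s)\,dW_s,\qquad\widehat N_t=-\tfrac1{\sqrt2}\int_0^tH(L_{t-s})\,d\widehat W_s.$$
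All three vectors are $\mathcal O(\sqrt h)$.

### Step 2: a truncated chain

Put $P=P_h$. For a centered $g\in L^2(\pi)$, let $u=hP(I-P)^{-1}g$, so that $(I-P)^{-1}g=g+u/h$. Define
$$n(g)=\|g\|_2+\min\{\|\nabla g\|_2,\ h^{-1/2}\|g\|_2\}.$$
The integrated Bochner formula, the inequality $H^2\preccurlyeq H$ and spectral calculus give
$$\|\nabla^2u\|_2^2+\|H\nabla u\|_2^2\le\|\mathfrak Lu\|_2^2\le\|g\|_2^2,\qquad\|\nabla\mathfrak Lu\|_2\le n(g).\tag{4}$$

Let $\mathcal R$ denote any variable of $L^2$ norm at most $C\|g\|_2$. We write $\mathcal O(a)\mathcal R$ for a variable dominated by such a product, with the first factor not depending on $g$. By Cauchy–Schwarz, this class is stable under sums, averages and $\mathbf E_x$. Its members have expectation at most $Ca\sqrt\varepsilon\|g\|_2$ in absolute value.

Lemma 1 of Anonymous (2026) states that $\|\phi(L_t)-\phi(L_0)\|_2\le\sqrt{2t}\|\nabla\phi\|_2$ for $\phi\in C^1\cap H^1(\pi)$. With (4), it shows that for $r,s\in[0,h]$,
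$$\nabla u(L_r)-\nabla u(L_s)=\sqrt h\,\mathcal R,\qquad H(L_s)\nabla u(L_r)=\mathcal R.\tag{5}$$
By Itô's isometry, $\nabla u(L_0)\cdot N_t$ and $\nabla u(L_t)\cdot\widehat N_t$ are therefore $\sqrt h\,\mathcal R$. Using (5) again,
$$\nabla u(L_h)\cdot e_t=\sqrt h\,\mathcal R+\mathcal O(h)\mathcal R.\tag{6}$$

An LMC step from $L_0$ ends at $L_h+\int_0^he_t\,dt$. We truncate it by setting
$$\iota_t=\mathbb 1\{|e_t|\le1\},\qquad V_t=\int_0^t\iota_re_r\,dr,\qquad X_t^s=L_t+sV_t\quad(0\le s\le1).$$
Let $Q$ be the transition kernel from $L_0$ to $X_h^1$. Note that $V_t=\mathcal O(h^{3/2})$, and that $1-\iota_t\le|e_t|^{2k}=\mathcal O(h^k)$ for each fixed $k\ge1$.

Put $b^s_t=s\iota_te_t+\nabla f(X^s_t)-\nabla f(L_t)$. Then $|b^s_t|\le2$ and $b_t^s=\mathcal O(\sqrt h)$. Define
$$W_t^s=W_t+\tfrac1{\sqrt2}\int_0^tb_r^s\,dr,\qquad d\mathcal E_t^s=\tfrac1{\sqrt2}\mathcal E_t^s\,b_t^s\cdot dW_t^s,\qquad\mathcal E_0^s=1.$$
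By Girsanov's theorem, under the density $1/\mathcal E_h^s$ the pair $(X^s,W^s)$ has the law of $(L,W)$, also conditionally on $L_0$. For $Y=(\mathcal E^s)^{\pm1}-1$, BDG gives
$$\mathbf E|Y_t|^q\le C_q\varepsilon h^q+C_q\int_0^t\mathbf E|Y_r|^q\,dr.$$
Hence $(\mathcal E_t^s)^{\pm1}=1+\mathcal O(h)$ by Gronwall's lemma. For $\Xi=\mathcal O(a)$ and any $w\in L^2(\pi)$, it follows that
$$\mathbf E_x|\Xi\,w(X_h^s)|\le(\mathbf E_x[\Xi^2\mathcal E_h^s])^{1/2}(Pw^2)^{1/2}=\mathcal O(a)(Pw^2)^{1/2}.\tag{7}$$

Since $b^1_t=\nabla f(X^1_t)-\nabla f(X^1_0)-(1-\iota_t)e_t$, we have
$$\mathcal E_h^1-1=\tfrac1{\sqrt2}\int_0^h\big(\nabla f(X^1_t)-\nabla f(X^1_0)\big)\cdot dW_t^1+\mathcal O(h^2).$$
Insert this into $(Q-P)g=\mathbf E_x[(\mathcal E_h^1-1)g(X_h^1)/\mathcal E_h^1]$. For $(Q-P)u$, expand $u(L_h+V_h)$ to first order, bound the Taylor remainder by (7) with $w=|\nabla^2u|$, and remove $\iota_t$ using (6). The operator $B_0=(Q-P)(I-P)^{-1}$ thus satisfies
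$$B_0g=\mathbf E_x\Big[\frac{g(L_h)}{\sqrt2}\int_0^he_t\cdot dW_t+\frac1h\int_0^h\nabla u(L_h)\cdot e_t\,dt\Big]+\mathcal O(h^2)\mathcal R.\tag{8}$$
The first term in (8) is $\mathcal O(h)\mathcal R$. In the second, replace $\nabla u(L_h)$ by $\nabla u(L_0)$, and then $P_t\nabla f$ by $\nabla P_tf$. By (3) and (5), each replacement costs $\mathcal O(h)\mathcal R$. Therefore
$$B_0g=\nabla u\cdot\nabla\psi+\mathcal O(h)\mathcal R,\qquad\psi=\frac1h\int_0^h(P_tf-f)\,dt=\int_0^h\Big(1-\frac th\Big)P_t\mathfrak Lf\,dt.\tag{9}$$

By (6) and (8), $|B_0g|\le(\sqrt h+h\Theta)\mathcal R$ for a nonnegative function $\Theta=\mathcal O(1)$ not depending on $g$. Set
$$\chi=\mathbb 1\{\Theta\le h^{-1/2}\},\qquad\bar Q=\chi Q+(1-\chi)P,\qquad B=\chi B_0.$$
Then $\|B\|_{L^2\to L^2}\le C\sqrt h\le1/2$. Since $1-\chi=\mathcal O(h^k)$ for each fixed $k$, formulas (8) and (9) also hold for $B$.

Let $K=B^*$, which takes values in the centered functions. For $\rho\in L^2(\pi)$, the measure $\rho\pi$ is $\bar Q$-invariant if and only if $\rho=\pi(\rho)+K\rho$. The unique solution of mass one is $\rho=\sum_{j\ge0}K^j1$. The total variation measure of an invariant signed measure is invariant, so $|\rho|$ is a positive multiple of $\rho$. Hence $\tilde\pi=\rho\pi$ is a probability measure.

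### Step 3: the term $K1$

We need a commutator identity of the type used by Ambrosio & Trevisan (2014). For smooth $\phi$ with bounded derivatives of all positive orders, put $\alpha=P_s\phi$, $\beta=P_t\phi$ and $\Lambda_\phi(s,t)=\langle\alpha,\nabla u\cdot\nabla\beta\rangle$. Then
$$\Lambda_\phi(s,s)=-\tfrac12\langle\mathfrak Lu,\alpha^2\rangle,\qquad(\partial_s-\partial_t)\Lambda_\phi=-\int\big(2\nabla\alpha^\top\nabla^2u\,\nabla\beta+\alpha\nabla\mathfrak Lu\cdot\nabla\beta\big)\,d\pi.\tag{10}$$
To check the second formula, integrate by parts once to write its left side as
$$\langle\mathfrak L\alpha,\nabla u\cdot\nabla\beta\rangle+\langle\mathfrak L\beta,\nabla u\cdot\nabla\alpha\rangle+\langle\mathfrak L\beta,\alpha\mathfrak Lu\rangle.$$
After integrating each term by parts, the two occurrences of $\int\mathfrak Lu\,\nabla\alpha\cdot\nabla\beta\,d\pi$ cancel.

We now integrate (8) against $\pi$. In this step, $\simeq$ means equality up to $Ch^2\sqrt\varepsilon\,n(g)$. Put
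$$\zeta=\int_0^h(P_t-P_h)\mathfrak Lf\,dt=-\mathfrak L\int_0^htP_t\mathfrak Lf\,dt.$$
By (3), $\|P_t\nabla f-\nabla P_tf\|_2\le t\sqrt\varepsilon$ and $\int_0^h\|\nabla P_tg\|_2\,dt\le Ch\,n(g)$. Itô's isometry and reversibility show that the first term of (8) contributes
$$\int_0^h\langle\nabla P_{h-t}g,(I-P_t)\nabla f\rangle\,dt\simeq-\langle g,\zeta\rangle.$$
Since $\mathfrak L\nabla u=\nabla\mathfrak Lu+H\nabla u$, the second contributes
$$\begin{aligned}\frac1h\int_0^h\langle\nabla u,(P_t-P_h)\nabla f\rangle\,dt&=-\frac1h\int_0^ht\,\langle\nabla\mathfrak Lu+H\nabla u,P_t\nabla f\rangle\,dt\\&\simeq-\frac{\langle u,\zeta\rangle}h-\frac1h\int_0^ht\sum_i\Lambda_{\partial_if}(t,0)\,dt.\end{aligned}$$

Let $a(\lambda)=1/\lambda-1/(e^\lambda-1)$ and $A=a(-h\mathfrak L)$; note that $0\le a(\lambda)\le\min\{1/2,1/\lambda\}$. Make the successive replacements
$$\sum_i\Lambda_{\partial_if}(t,0)\ \to\ -\tfrac12\langle\mathfrak Lu,|P_{t/2}\nabla f|^2\rangle\ \to\ -\tfrac12\langle\mathfrak Lu,G^2\rangle\ \to\ \tfrac12\langle g,G^2\rangle.$$
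Each costs at most $Ch\sqrt\varepsilon\,n(g)$:

- For the first, use (10), (4) and the fact that $P_s\nabla f$ and $\nabla P_s\nabla f$ are $\mathcal O(1)$.
- For the second, use the same bounds in $\partial_s\langle\mathfrak Lu,\alpha^2\rangle=-2\int(\mathfrak Lu\,|\nabla\alpha|^2+\alpha\nabla\mathfrak Lu\cdot\nabla\alpha)\,d\pi$.
- For the third, use $\langle g+\mathfrak Lu,G^2\rangle=2h\langle\nabla Ag,H\nabla f\rangle$.

Finally, $\langle g+u/h,\zeta\rangle=h\langle g,A\mathfrak Lf\rangle$. We have shown that
$$K1=h\rho_1+r,\qquad\rho_1=-A\mathfrak Lf-\tfrac14\big(G^2-\pi(G^2)\big),\qquad|\langle r,g\rangle|\le Ch^2\sqrt\varepsilon\,n(g).\tag{11}$$
In particular, $\|r\|_2\le Ch^{3/2}\sqrt\varepsilon$.

### Step 4: the remaining terms

We claim that $\|K\rho_1\|_2\le Ch\sqrt\varepsilon$, which is smaller by a factor $\sqrt h$ than the operator norm suggests.

Let $b(\lambda)=\lambda/\{(1+\lambda)(1-e^{-\lambda})\}$ and $\omega=b(-h\mathfrak L)\mathfrak Lf$. The function $b$ is bounded and holomorphic on $|\arg\lambda|<\pi/3$. Such a function of the nonnegative generator of a symmetric Markov semigroup is bounded on $L^4$, with norm at most a universal multiple of its supremum (Cowling, 1983; Carbonaro & Dragičević, 2017). Hence $\|\omega\|_4\le C\varepsilon^{1/4}$. Comparing spectral symbols gives
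$$\mathfrak Lf=\int_0^1P_{sh}\omega\,ds+\omega-P_h\omega,\qquad A\mathfrak Lf=\int_0^1(1+s)P_{sh}\omega\,ds-P_h\omega.\tag{12}$$
In particular, $\|\rho_1\|_4\le C\varepsilon^{1/4}$. By (9) and Hölder's inequality, the claim reduces to
$$|\langle\rho_1,\nabla u\cdot\nabla\psi\rangle|\le Ch\sqrt\varepsilon\|g\|_2.$$

Integrate (10) along a line on which $s+t$ is constant, using (4) and $\|\nabla P_s\phi\|_4\le\|\phi\|_4/\sqrt{2s}$. The singularities are integrable, and we obtain
$$|\Lambda_\phi(s,t)|\le C\|\phi\|_4^2\|g\|_2\qquad(s\ge0,\ t>0,\ s+t\le3h).$$
This extends by density to $\phi\in L^4(\pi)$. By (9) and (12), $\langle A\mathfrak Lf,\nabla u\cdot\nabla\psi\rangle$ is an integral of such values $\Lambda_\omega(s,t)$ against a measure of total variation at most $Ch$. It therefore satisfies the required bound.

For the other part of $\rho_1$, put $w=G^2-\pi(G^2)$. Then
$$\langle w,\nabla u\cdot\nabla\psi\rangle=-\langle\psi,\ w\mathfrak Lu+2\nabla f\cdot H\nabla u\rangle,$$
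and the bound follows from (4) and $\psi=\mathcal O(h)$. This proves the claim.

Consequently, $\|K^21\|_2\le h\|K\rho_1\|_2+C\sqrt h\|r\|_2\le Ch^2\sqrt\varepsilon$, and
$$\|\rho-1-h\rho_1-r\|_2\le Ch^2\sqrt\varepsilon,\qquad\|\rho-1\|_2\le Ch\sqrt\varepsilon.$$
Now (2) follows from (11), because $n(g)\le2\|\nabla g\|_2/\sqrt m$ and $|\langle g,A\mathfrak Lf\rangle|\le\sqrt\varepsilon\|\nabla g\|_2$.

### Step 5: removing the truncation

Let $D(x,y)=f(x)-f(y)-\nabla f(y)\cdot(x-y)$. Recall that $2D(x,y)$ is at least $m|x-y|^2$ and at least $|\nabla f(x)-\nabla f(y)|^2$. Under the stationary law, $D(L_0,L_t)$ is distributed as
$$D(L_t,L_0)=\int_0^te_s\cdot dL_s+\int_0^t\Delta f(L_s)\,ds=\mathcal O(h).$$

Couple $\vartheta\sim\pi_h$ and $L_0\sim\tilde\pi$ optimally. Move them by one LMC step and one $\bar Q$ step, with the same Brownian motion. Their difference $Z=\vartheta-L_0$ becomes
$$Z'=Z-hU+\int_0^h\theta_te_t\,dt,\qquad U=\nabla f(\vartheta)-\nabla f(L_0),\qquad\theta_t=1-\chi(L_0)\iota_t\in\{0,1\}.$$
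We have
$$Z\cdot U=D(\vartheta,L_0)+D(L_0,\vartheta),\qquad Z\cdot e_t=D(\vartheta,L_0)+D(L_0,L_t)-D(\vartheta,L_t).$$
Expanding the square gives, for $h\le1/4$,
$$|Z'|^2\le|Z|^2-hD(L_0,\vartheta)+3\int_0^h\theta_tD(L_0,L_t)\,dt.$$
Both marginals are invariant, so $\mathbf E|Z'|^2\ge\mathbf E|Z|^2$. Returning to the stationary law,
$$m\,\mathsf W_2^2(\tilde\pi,\pi_h)\le6\sup_{t\le h}\mathbf E\big[\rho(L_0)\theta_tD(L_0,L_t)\big].$$
Write $\rho=1+(\rho-1)$ and use $\theta_t=\mathcal O(h^3)$. The last expectation is at most
$$\|\theta_t\|_2\|D(L_0,L_t)\|_2+\|\rho-1\|_2\|\theta_tD(L_0,L_t)\|_2\le Ch^4\varepsilon.$$
This proves Proposition 1 and Theorem 1. □

## 6 PROOF OF THEOREM 2: TWO PLANAR EXAMPLES

**Proposition 2.** *There are universal constants $c_0,C_0>0$ such that each of the following bounds holds for some smooth $f$ on $\mathbb R^2$ with $mI\preccurlyeq H\preccurlyeq I$ and $\pi(\Delta f)\le\varepsilon$.*

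*(a) If $\varepsilon\le c_0$, $h\le c_0\varepsilon^{1/4}$ and $m\le c_0\varepsilon$, then $\sqrt m\,\mathsf W_2(\pi_h,\pi)\ge ch\varepsilon^{3/4}$.*

*(b) If $C_0\varepsilon^{1/4}\le h\le c_0$ and $m\le m_0(h,\varepsilon)$, then $\sqrt m\,\mathsf W_2(\pi_h,\pi)\ge ch^2\varepsilon^{1/2}$.*

To deduce Theorem 2, take $M=1$ and $\varepsilon'=c_1\min\{\varepsilon,1\}$, with $c_1$ a small universal constant. If $h\le\varepsilon^{1/4}$, apply (a) to $\varepsilon'$ and the step $c_0c_1^{1/4}h$. Otherwise apply (b) to $\varepsilon'$ and the step $c_0h$. Rescaling restores the step $h$ and multiplies the Hessian by a constant smaller than one.

Now take the product of $n=\max\{1,\lfloor\varepsilon/2\rfloor\}\le p/2$ copies, and add $p-2n$ Gaussian coordinates of variance $1/m$. The Fisher information is at most $n\varepsilon'+pm\le\varepsilon$. Squared Wasserstein distances add over products, which gives Theorem 2.

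By the same scaling, it is enough to prove Proposition 2 with the weaker bounds $H\preccurlyeq CI$ and $\pi(\Delta f)\le C\varepsilon$. Proposition 1 remains valid under them, with different constants.

### 6.1 A soft cone with a stiff tip

The first target lives in a thin cone whose tip lies far in the tail. A stiff wall cuts off the tip and carries a fixed share of the Fisher information.

Fix smooth convex functions $\varphi,\varphi_0$ on $\mathbb R$, both affine on $(-\infty,0]$. Require that $\varphi(t)=-2\log t$ and $\varphi_0(t)=0$ for $t\ge1$, and that $\varphi_0'=-1$ on $(-\infty,0]$. Define the large number $R$ by $\varepsilon=R^{-18}e^{-R^2}$, and set $b=R^7e^{R^2/2}$ and $\delta=R^{-11}e^{-R^2/2}$. Then
$$b^{-2}R^{-4}=\delta/b=\varepsilon,\qquad R^2\delta=\sqrt\varepsilon.$$
With $w=R(R-\sqrt m\,x)$, $\sigma=w/2-y/b$ and $\tau=w/2+y/b$, let
$$f(x,y)=\frac m2(x^2+y^2)+\varphi(b\sigma)+\varphi(b\tau)+\varphi_0\big(b(\sigma+2\tau-1)\big).$$
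Since $m\le\varepsilon$, we have $bR\sqrt m\le1$, and so $mI\preccurlyeq H\preccurlyeq CI$.

Put $k(\sigma)=b^{-2}e^{-\varphi(b\sigma)}$. It equals $\sigma^2$ for $\sigma\ge1/b$ and is everywhere at most $(1+\sigma_+)^2e^{-2\sigma_-}$. The density of $(\sigma,\tau)$ is proportional to
$$k(\sigma)k(\tau)\,e^{-(R^2-w)^2/(2R^2)}\,e^{-my^2/2-\varphi_0(b(\sigma+2\tau-1))}.$$
This function has integral of order $R^{11}$. For the upper bound, use $(k*k)(w)\le C(1+w_+)^5$. For the lower bound, restrict to $\sigma,\tau\ge R^2/4$ and $|w-R^2|\le R$, where $my^2\le1$.

We also have $k(\sigma)\varphi''(b\sigma)\le Cb^{-2}\mathbb 1\{\sigma\ge0\}$, and the Gaussian factor in $w$ is at most $e^{-R^2/2+w}$. Integration gives
$$\pi\big(\varphi''(b\sigma)+\varphi''(b\tau)\big)\le Cb^{-2}R^{-4},\qquad\pi(w\le4)\le C\delta,\qquad\pi\big(|\sigma+2\tau-1|\le1/b\big)\le C\delta/b.$$
The first and third bounds show that $\pi(\Delta f)\le C\varepsilon$.

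Let $g=\gamma(w)$, where $\gamma:\mathbb R\to[0,1]$ is a fixed smooth function equal to $1$ on $(-\infty,3]$ and to $0$ on $[4,\infty)$. Then
$$\|\nabla g\|_2\le C\sqrt m\,\varepsilon^{1/4},\qquad|\nabla^2g|\le CmR^2.$$
The set $\{-1/b\le\sigma+2\tau-1\le0,\ 1/5\le\tau\le1/4\}$ has probability at least $c\delta/b=c\varepsilon$. On it, $g=1$ and $\partial_yf=-1+O(1/b)$. Hence
$$\mathrm{Cov}_\pi(g,G^2)\ge c\varepsilon-C\delta\varepsilon\ge c\varepsilon/2.$$

The right side of (2) is at most $Ch\varepsilon(\varepsilon^{1/4}+h\varepsilon^{-1/4})$. For small $c_0$, it follows that $|\tilde\pi(g)-\pi(g)|\ge ch\varepsilon$. Let $d=\sqrt m\,\mathsf W_2(\tilde\pi,\pi)$. Taylor's formula along an optimal coupling gives
$$ch\varepsilon\le C(\varepsilon^{1/4}d+R^2d^2).$$
As $R\varepsilon^{1/4}\le1$, this forces $d\ge ch\varepsilon^{3/4}$. Subtracting $\sqrt m\,\mathsf W_2(\tilde\pi,\pi_h)\le Ch^2\sqrt\varepsilon$ proves (a). □

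### 6.2 A convex ratchet

The second target has a wall whose profile varies periodically along its length. For the exact diffusion, the resulting tangential force averages to zero over a period. For LMC it does not. The mechanism resembles the transport caused by state-dependent noise (Büttiker, 1987).

Let $\Psi_0$ be smooth and convex, zero on $(-\infty,0]$ and affine on $[4,\infty)$, with $\Psi_0'(z)=e^z$ on $[1,3]$. Let $\phi_1,\phi_2\ge0$ be nonzero smooth functions with compact supports in $(1,2)$ and $(2,3)$. For a small universal $\delta>0$, put
$$\Psi(z,\tau)=\Psi_0(z)+\delta\big(\phi_1(z)\cos\tau+\phi_2(z)\sin\tau\big),\qquad N=1/\varepsilon.$$

**The chain with frozen phase.** Fix $\tau$ and let $U(z)=\Psi(z,\tau)-z/N$. Let $Q$ now denote the LMC kernel of $U$. It has a positive continuous transition density and the Lyapunov function $z^2$. It is therefore ergodic, with a unique invariant law $\nu_\tau$, which has a first moment and satisfies $\nu_\tau(U')=0$.

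Let $F(\tau)=\nu_\tau(\partial_\tau\Psi)$, and let $\bar F$ be its mean over a period. We claim that, for a universal $A_0>0$,
$$|F(\tau)|\le C/N,\qquad N\bar F=A_0h^2+O(h^3+1/N).\tag{13}$$

To prove this, set $\varrho=e^{-U}(1+hr_1+h^2r_2)$, where
$$r_1=\frac{U'^2}4-\frac{U''}2,\qquad r_2=S-\int_0^zU'S,\qquad S=\frac{U'U'''-U''''}{12}-\frac{U'^2U''}8.$$
The functions $r_1,r_2$ are bounded and constant on each side of $[0,4]$. Thus $\varrho>0$ for small $h$, and $\int\varrho=N+O(1)$.

Let $\mu_t$ be the image of $\varrho$ under $\mathrm{id}-tU'$. Then
$$\varrho Q-\varrho=\partial_z\int_0^he^{t\partial_z^2}j_t\,dt,\qquad j_t=\mu_t'+\mu_t\;U'\circ(\mathrm{id}-tU')^{-1}.$$
The flux $j_t$ vanishes outside $[-1,5]$ and is smooth in $(h,t,z)$, uniformly in $N$ and $\tau$. The time integral therefore has a uniform Taylor expansion in $h$, with values in $L^1(\mathbb R)$.

The formal stationarity equation is $\sum_k\frac{h^k}{k!}\partial_z^k(U'^k\varrho)=e^{-h\partial_z^2}\varrho$. So the Taylor coefficients vanish through order three provided that
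$$\varrho'+U'\varrho=\frac h2(\varrho''-U'^2\varrho)'-\frac{h^2}6(\varrho'''+U'^3\varrho)''\quad\text{modulo }h^3.$$
At orders $h$ and $h^2$, direct differentiation reduces this to
$$r_1'e^{-U}=-\tfrac12(U''e^{-U})',\qquad r_2'e^{-U}=(Se^{-U})'.$$
Both identities hold. Hence $\bar\varrho=\varrho/\int\varrho$ satisfies $|(\bar\varrho Q-\bar\varrho)(v)|\le Ch^4N^{-1}\sup|v'|$ for Lipschitz $v$.

Take $v_n=h\sum_{k<n}Q^k\partial_\tau\Psi$. We have $|\partial_z\partial_\tau\Psi|\le CU''$ and $(Qv)'=(1-hU'')Q(v')$. Induction gives $|v_n'|\le C$ for all $n$, with the same $C$. Applying the previous bound to $v_n$ and letting $n\to\infty$, we obtain
$$|F(\tau)-\bar\varrho(\partial_\tau\Psi)|\le Ch^3/N.$$
Therefore, with $r_1,r_2$ now computed from $\Psi$ in place of $U$,
$$NF(\tau)=\int_1^3\partial_\tau\Psi\;e^{-\Psi}(1+hr_1+h^2r_2)\,dz+O(h^3+1/N).\tag{14}$$

The identity
$$-U'S=\frac16U'U''^2+\Big(\frac{U'U'''-U''^2/2-U'^2U''}{12}+\frac{U'^4}{32}\Big)'$$
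shows that $r_2(z)$ equals $\frac16\int_0^z\Psi_z\Psi_{zz}^2$ plus a polynomial in the derivatives of $\Psi$ at $z$.

Average (14) over $\tau$. For $z\in(1,2)$, the integrand is $\sin\tau$ times a function of $\cos\tau$, so its mean is zero. For $z\in(2,3)$, it is $\cos\tau$ times a function of $\sin\tau$, except for the contribution $J(\delta\cos\tau)$ to $r_2$, where
$$J(t)=\frac16\int_0^2(\Psi_0'+t\phi_1')(\Psi_0''+t\phi_1'')^2\,dz,\qquad J'(0)=\int\phi_1e^{2z}\,dz>0.$$
Only this contribution survives. It gives (13) with
$$A_0=\frac{\delta^2}2J'(0)\int\phi_2e^{-\Psi_0}\,dz+O(\delta^3),$$
which is positive for small $\delta$.

**The planar target.** Let $q(s)=\sqrt{1+s^2}$, and define
$$\Upsilon(s,y)=\frac{s^2}2+\Psi\big(y+Nq(s),\sqrt Nq'(s)\big)-\frac yN,\qquad f(x,y)=\Upsilon(\sqrt m\,x,y)+\frac m2y^2.$$
Write $z=y+Nq(s)$ and $\tau=\sqrt Nq'(s)$. In a direction $(\dot s,\dot y)$, the second derivative of the term involving $\Psi$ is
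$$\Psi_{zz}\dot z^2+2\Psi_{z\tau}\dot z\dot\tau+\Psi_{\tau\tau}\dot\tau^2+\big(Nq''\Psi_z+\sqrt Nq'''\Psi_\tau\big)\dot s^2.$$
For $z\notin[1,3]$ this is clearly nonnegative. For $z\in[1,3]$, we have $\Psi_z,\Psi_{zz}\ge1$, while the derivatives involving $\tau$ are $O(\delta)$. Since $\dot\tau^2\le Nq''\dot s^2$ and $|q'''|\le2q''$, the expression is nonnegative there too. Thus $H\succcurlyeq mI$. Also $H\preccurlyeq CI$ when $m\le N^{-2}$.

Let $m\to0$ with $h,N$ fixed. By dominated convergence, $\lim\pi(\Delta f)\le C/N$. Under $\pi$, the density of $s=\sqrt m\,x$ tends to one proportional to $e^{-s^2/2-q(s)}(N+O(1))$. Hence $\lim\pi(s)=O(1/N)$.

In the variables $(s,y)$, an LMC step is
$$s^+=s-mh\,\partial_s\Upsilon+\sqrt{2mh}\,\xi,\qquad y^+=y-h(\partial_y\Upsilon+my)+\sqrt{2h}\,\xi'.$$
Since $\partial_s\Upsilon-s$ is bounded, stationarity of $s^2$ bounds $\pi_h(s^2)$ uniformly in $m$. The function $\partial_y\Upsilon$ is bounded and satisfies $y\,\partial_y\Upsilon\ge|z|/N-CNq(s)$. Stationarity of $y^2$ therefore bounds $\pi_h(|z|)$ uniformly in $m$. The stationary laws of $(s,y)$ are thus tight, and $s$ is uniformly integrable.

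Any limit law is invariant for the chain with $m=0$. So, under it, the conditional law of $z$ given $s$ is $\nu_\tau$. Next, test stationarity with $g(s)$ for $g\in C_c^\infty(\mathbb R)$, divide by $mh$, and pass to the limit. This gives $\mathbf E[g''(s)-\partial_s\Upsilon\,g'(s)]=0$. Since $\nu_\tau(\Psi_z)=1/N$,
$$\mathbf E[\partial_s\Upsilon\mid s]=s+q'(s)+\sqrt Nq''(s)\,F\big(\sqrt Nq'(s)\big).$$
Solving this one-dimensional stationary Fokker–Planck equation, and using (13), shows that the limit density of $s$ is proportional to
$$\exp\big\{-s^2/2-q(s)-\sqrt N\bar F\,q'(s)+O(1/N)\big\}.$$

For $C_0N^{-1/4}\le h\le c_0$, (13) gives $\sqrt N\bar F\asymp h^2/\sqrt N$. As $q'$ is odd and increasing, this density has mean at most $-ch^2/\sqrt N+C/N$. Comparing the means of $s$ under $\pi_h$ and $\pi$, we conclude that
$$\liminf_{m\to0}\sqrt m\,\mathsf W_2(\pi_h,\pi)\ge\frac{ch^2}{\sqrt N}-\frac CN\ge\frac c2h^2\sqrt\varepsilon$$
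when $C_0$ is large. This proves (b) and Theorem 2. □

## REPRODUCIBILITY STATEMENT

No computation or data is involved. Sections 4–6 contain the proofs, and the cited results are stated where they are used.

## AI USE STATEMENT

An AI model produced the results and the text of this note. The proofs have not been independently verified.
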